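\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Comment}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{On the Complexity of MCMC Sampling in Large Samples:\\
An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Belloni and
Chernozhukov, which bounds the conductance and the mixing time of a
Metropolis walk whose target is nearly normal on a ball. The proof uses no
localization lemma, iso-perimetric theorem, transport map or Cheeger
inequality. It rests on two observations: the Gaussian rotation between two
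points of the ball stays in the ball when the points form an obtuse angle,
and such pairs account for a fixed fraction of the variance of every
function. One inequality then gives the conductance bound in its $L^1$ form
and the mixing bound in its $L^2$ form. The mixing bound is stronger than
the original one, and the chain need not be lazy.
\end{abstract}

\section{Introduction}

Bayesian and quasi-Bayesian estimators are integrals against a density
proportional to the exponential of a log-likelihood or another criterion
function. They are usually computed by Markov chain Monte Carlo (MCMC). The
criterion may be neither concave nor continuous, as in instrumental quantile
regression, and then the theory of log-concave sampling does not apply
directly. Belloni and Chernozhukov \cite{BC} showed that the conditions
behind the central limit theorem (CLT) for the posterior can take the place
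of concavity. By their main result, Theorem~2 of \cite{BC}, a walk whose
one-step distributions overlap suitably has inverse conductance $O_p(d)$ in
dimension $d$. It reaches accuracy $\varepsilon$ from an $M$-warm start in
$O_p(d^2\ln(M/\varepsilon))$ steps. This paper proves that theorem in full
by elementary means.

The difficulty is that the walk is confined to a ball $K$. The normal
distribution puts little mass outside $K$, but conductance is an infimum
over all subsets of $K$, including those of much smaller mass, so the
truncation cannot be treated as an error term. The proof in \cite{BC} uses
the localization lemma of Lov\'asz and Simonovits \cite{LS}, a log-concave
envelope, and a one-dimensional estimate of Kannan and Li \cite{KL} to
obtain an iso-perimetric inequality. A partition of $K$ into three sets
turns this into a conductance bound, and the conductance theorem of
\cite{LS} gives the mixing time.

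The shortest later route that we know is the one indicated by Andrieu, Lee,
Power and Wang \cite[Remark 29 and Lemmas 14--15]{ALPW}. It combines
Gaussian iso-perimetry, the contraction theorem of Caffarelli \cite{Caf},
and a perturbation bound. The three-set argument and a Cheeger inequality
\cite{LaS} follow as before. One may instead quote iso-perimetry for
strongly log-concave measures from Bakry and Ledoux \cite{BL} or Cousins and
Vempala \cite{CV}. In each version the truncation is handled by a
substantial theorem, proved by optimal transport, diffusion semigroups or
localization. Our proof needs none of these, and it also drops the
three-set argument and the Cheeger inequality. Beyond basic integration
theory, it quotes only Rademacher's theorem that a Lipschitz function on
$\RR^d$ is differentiable almost everywhere.

Several of our tools are borrowed. The rotation in Lemma~\ref{L:rot} is due
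to Maurey and Pisier \cite{Pis}, and Bobkov and Volzone \cite{BV} have
applied it to general measures on pairs of points. Subtracting a linear term
from a sign, as in Lemma~\ref{L:obt}, is a device from Rietz's proof of
Grothendieck's inequality \cite{Rie}; see also Alon and Naor \cite{AN}. The
hypothesis of Lemma~\ref{L:lip} is a one-scale form of the pointwise
gradient condition of Haj{\l}asz \cite{Haj}, and its proof superposes the
usual distance cut-offs. The change of measure is that of Holley and Stroock
\cite{HS}. Andrieu and Power \cite{AP} recently obtained spectral gaps
without conductance by splitting a function into a smooth part and a
remainder. We split functions in the same spirit. They start from a
Poincar\'e inequality and a smoothing kernel with bounded Fisher
information, while our smoothing is nonlinear and needs only the overlap
condition of \cite{BC}. What we believe to be new is the use of obtuse pairs
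to handle the truncation, and the derivation of both bounds from the overlap
condition through one inequality.

Section~\ref{S:setup} recalls the CLT conditions. Section~\ref{S:main}
states the theorem and deduces it from three lemmas, and
Section~\ref{S:concl} concludes. The Appendix proves the lemmas.

\begin{remark}[Notation]
We write $x'y$ and $|x|$ for the Euclidean inner product and norm, and
$\|\mu-\nu\|_{TV}=\sup_A|\mu(A)-\nu(A)|$. Sets and functions are Borel. As
in \cite{BC}, all objects may depend on the sample size $n$, and $O_p$ and
$o_p$ refer to the randomness of the data as $n\to\infty$. In the proofs the
data are held fixed.
\end{remark}

\section{The Setup and the Problem}\label{S:setup}

Let $\ell$ be the likelihood or quasi-likelihood, written as a function of
the local parameter $x\in\Lambda\subset\RR^d$. Let $J$ be a symmetric
positive definite matrix with smallest eigenvalue $\lmin$, and let
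$\gamma=N(0,J^{-1})$. We list the parts of the CLT conditions of \cite{BC}
that we use, under their original labels.

\begin{itemize}
\item[\textbf{C.1}] $K\subset\Lambda$ is a closed Euclidean ball centered at
the origin, and $\gamma(K)\ge 1-o(1)$.
\item[\textbf{C.2}] There are $\epsilon_1,\epsilon_2\ge0$ such that
$|\ln\ell(x)+x'Jx/2|\le\epsilon_1+\epsilon_2\,x'Jx/2$ for all $x\in K$.
\item[\textbf{C.3}] $\epsilon_1=o_p(1)$ and $\epsilon_2\|K\|_J^2=o_p(1)$,
where $\|K\|_J^2=\sup_{x\in K}x'Jx$.
\end{itemize}

The target is the probability measure $Q$ on $K$ with density proportional
to $\ell$. Its density with respect to $\gamma$ is proportional to
$\ell(x)e^{x'Jx/2}$. Hence C.2 gives a constant $w>0$ such that
\begin{equation}\label{E:sand}
w\le \frac{dQ}{d\gamma}\le \kappa w\ \text{ on }K,
\qquad\text{where }\ \kappa=e^{2(\epsilon_1+\epsilon_2\|K\|_J^2/2)}.
\end{equation}
We use no other property of $\ell$.

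\medskip\noindent\textbf{The Problem.} We are to bound the conductance of a
random walk with target $Q$, and the number of steps it takes to come close
to $Q$. The bounds should be explicit in $\kappa$, and polynomial in $d$
when C.3 holds.

\section{The complexity of sampling}\label{S:main}

\subsection{Set-Up and Main Result}

Consider a Markov chain on $K$ with one-step distributions $P_u$, $u\in K$,
and stationary distribution $Q$. By detailed balance, this includes every
Metropolis walk with target $Q$. Its ergodic flow and global conductance are
\[
\Phi(A)=\int_A P_u(K\setminus A)\,dQ(u),\qquad
\phi=\inf_{0<Q(A)<1}\frac{\Phi(A)}{\min\{Q(A),Q(K\setminus A)\}}.
\]
Let $Q_t$ be the law of the chain after $t$ steps. The initial law $Q_0$ is
$M$-warm if $Q_0(A)\le MQ(A)$ for all $A$. The conditions that \cite{BC}
places on the walk are as follows.

\begin{itemize}
\item[\textbf{D.1}] There are $h_n,c_n>0$ such that
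$\|P_u-P_v\|_{TV}<1-c_n$ whenever $u,v\in K$ and $|u-v|\le h_n$.
\item[\textbf{D.2}] $1/(c_n\tau_n)=O_p(d)$, where
$\tau_n=\min\{h_n\sqrt{\lmin},1\}$.
\end{itemize}

\begin{theorem}[Complexity of Sampling]\label{T:main}
Assume C.1, C.2 and D.1, and let $n$ be large enough that
$\gamma(K)\ge 9/10$. Then
\begin{equation}\label{E:cond}
\frac1\phi\le\frac{192\,\kappa}{c_n\tau_n}.
\end{equation}
If $Q_0$ is $M$-warm and $0<\varepsilon<1$, then
$\|Q_t-Q\|_{TV}\le\varepsilon$ for all $t\ge N_\varepsilon$, where
\begin{equation}\label{E:mix}
N_\varepsilon=\left\lfloor\frac{600\,\kappa}{c_n\tau_n^2}\,
\ln\frac M\varepsilon\right\rfloor .
\end{equation}
If C.3 and D.2 also hold, then $1/\phi=O_p(d)$ and
$N_\varepsilon=O_p(d^2\ln(M/\varepsilon))$.
\end{theorem}

This contains Theorem~2 of \cite{BC}. The conductance bound there is
(\ref{E:cond}) with an unspecified constant, and the bound on the number of
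steps is $O_p\big((\kappa/c_n)^2\tau_n^{-2}\ln(M/\varepsilon)\big)$. Since
$c_n<1\le\kappa$, the bound (\ref{E:mix}) implies this one and improves it
by the factor $\kappa/c_n$.

\subsection{Proof of the Main Result}

From now on we write $h,c,\tau$ for $h_n,c_n,\tau_n$. Let $X$ and $Y$ be
independent with law $\gamma$, and consider the event that they form an
\emph{obtuse pair} in $K$:
\[
\OO=\{X\in K,\ Y\in K,\ X'Y\le0\}.
\]
For $p\in\{1,2\}$ and a bounded function $g$ on $K$, define the seminorms
\[
\|g\|_p=\Big(\int_K|g|^p\,d\gamma\Big)^{1/p},\qquad
D_p(g)=\Big(E\big[\,|g(X)-g(Y)|^p\,1_\OO\big]\Big)^{1/p}.
\]

\subsubsection{Outline of the Proof}

We compare the variance of a function with its change over one step of the
chain, using $D_p$ as the intermediate quantity. Lemma~\ref{L:rot} bounds
$D_p$ by the gradient inside $K$, and Lemma~\ref{L:obt} bounds the variance
by $D_2^2$. The functions we need are not differentiable, but D.1 and
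Lemma~\ref{L:lip} allow us to replace them by Lipschitz ones. Indicator
functions then give (\ref{E:cond}), and one-step averages give
(\ref{E:mix}).

\subsubsection{Three Elementary Lemmas}

\begin{lemma}[Rotation]\label{L:rot}
If $G:\RR^d\to\RR$ is Lipschitz and $p\in\{1,2\}$, then
\[
D_p(G)\le\frac{\pi}{2\sqrt{\lmin}}\,\big\|\,|\nabla G|\,\big\|_p .
\]
\end{lemma}

The right side involves the gradient on $K$ only, which is why we restrict
to obtuse pairs. The next lemma shows that this restriction costs only a
constant factor.

\begin{lemma}[Obtuse Pairs]\label{L:obt}
If $\gamma(K)\ge9/10$, then every bounded $g$ on $K$ satisfies
\[
\min_{m\in\RR}\|g-m\|_2^2\le 8\,D_2(g)^2 .
\]
\end{lemma}

\begin{lemma}[Lipschitz Approximation]\label{L:lip}
Let $g$ and $s\ge0$ be bounded functions on $K$ such that
\begin{equation}\label{E:haj}
|g(u)-g(v)|\le s(u)+s(v)\quad\text{whenever }u,v\in K,\ |u-v|\le h.
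\end{equation}
Then there is a Lipschitz $G:\RR^d\to\RR$ with $|G-g|\le s$ on $K$ and
$|\nabla G|\le 2s/h$ almost everywhere on $K$.
\end{lemma}

\subsubsection{Proof of Theorem \ref{T:main}}

Draw $U$ from $Q$ and then $V$ from $P_U$. By stationarity, $V$ also has law
$Q$.

\medskip\noindent\emph{Step 1. The basic inequality.} Given bounded
functions $g,\psi$ on $K$ and $p\in\{1,2\}$, put
\[
s(u)=\Big(\frac1c\int_K|\psi(y)-g(u)|^p\,dP_u(y)\Big)^{1/p}.
\]
If $|u-v|\le h$, the measure $\nu=\min\{P_u,P_v\}$ has mass
$1-\|P_u-P_v\|_{TV}>c$. By the triangle inequality in $L^p(\nu)$,
\[
c^{1/p}|g(u)-g(v)|\le\|\psi-g(u)\|_{L^p(\nu)}+\|\psi-g(v)\|_{L^p(\nu)}
\le c^{1/p}\big(s(u)+s(v)\big).
\]
So (\ref{E:haj}) holds. Take $G$ from Lemma~\ref{L:lip}. By
Lemma~\ref{L:rot},
\[
D_p(g)\le D_p(g-G)+D_p(G)
\le 2\|s\|_p+\frac{\pi}{h\sqrt{\lmin}}\,\|s\|_p\le\frac6\tau\,\|s\|_p .
\]
The lower bound in (\ref{E:sand}) gives $w\|s\|_p^p\le\int s^p\,dQ$, and
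therefore
\begin{equation}\label{E:basic}
w\,D_p(g)^p\le\frac{6^p}{c\,\tau^p}\,E|\psi(V)-g(U)|^p .
\end{equation}
The upper bound in (\ref{E:sand}) and Lemma~\ref{L:obt} give
\begin{equation}\label{E:var}
\Var_Q(g)=\min_m\int(g-m)^2\,dQ\le 8\kappa\,w\,D_2(g)^2 .
\end{equation}

\medskip\noindent\emph{Step 2. Conductance.} Take $p=1$ and $g=\psi=1_A$.
Then $D_2(g)^2=D_1(g)$. Also $E|1_A(V)-1_A(U)|=2\Phi(A)$, because $U$ and
$V$ have the same law. By (\ref{E:var}) and (\ref{E:basic}),
\[
\tfrac12\min\{Q(A),Q(K\setminus A)\}\le\Var_Q(1_A)
\le\frac{96\,\kappa}{c\,\tau}\,\Phi(A),
\]
which is (\ref{E:cond}).

\medskip\noindent\emph{Step 3. Number of steps.} Take $p=2$ and $g=P\psi$,
where $P\psi(u)=\int\psi\,dP_u$. Since $P\psi(U)=E[\psi(V)\mid U]$, we have
$E|\psi(V)-P\psi(U)|^2=\Var_Q(\psi)-\Var_Q(P\psi)$. With
$T=288\kappa/(c\tau^2)$, (\ref{E:var}) and (\ref{E:basic}) give
$\Var_Q(P\psi)\le T\,[\Var_Q(\psi)-\Var_Q(P\psi)]$. Hence
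\[
\Var_Q(P\psi)\le\Big(1-\frac1{T+1}\Big)\Var_Q(\psi)
\le e^{-c\tau^2/(300\kappa)}\,\Var_Q(\psi).
\]
Iterate this from $\psi=1_A$, whose variance is at most $1/4$. By the
Cauchy--Schwarz inequality and $Q_0\le MQ$,
\[
|Q_t(A)-Q(A)|=\Big|\int\big(P^t1_A-Q(A)\big)\,dQ_0\Big|
\le\sqrt{M\Var_Q(P^t1_A)}\le\frac{\sqrt M}2\,e^{-tc\tau^2/(600\kappa)} .
\]
For $t\ge N_\varepsilon$ the right side is at most
$\frac12e^{1/600}\varepsilon/\sqrt M\le\varepsilon$.

Finally, C.3 gives $\kappa=1+o_p(1)$, and D.2 gives $1/(c\tau)=O_p(d)$ and
$1/(c\tau^2)\le1/(c\tau)^2=O_p(d^2)$. This proves the last assertion.
\hfill$\square$

\begin{remark}[Laziness]
Conductance alone does not rule out periodicity, so mixing bounds derived
from it call for a lazy chain or a similar positivity assumption. Step~3
contracts the variance under $P$ itself, and needs neither laziness nor
reversibility.
\end{remark}

\section{Conclusion}\label{S:concl}

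The sampling theorem of Belloni and Chernozhukov follows from a rotation, a
second moment computation and a Lipschitz approximation. The saving comes
from using two features of condition C.1 that the iso-perimetric proofs do
not exploit: $K$ is a centered ball, and it carries most of the normal mass.
Those proofs extend to arbitrary convex sets and give a smaller numerical
constant in (\ref{E:cond}). Ours does not recover the auxiliary
iso-perimetric inequality of \cite{BC} for approximately log-concave
functions, which the theorem does not require.

\appendix
\section{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma \ref{L:rot}]
For $0\le\theta\le\pi/2$ let
\[
X_\theta=X\cos\theta+Y\sin\theta,\qquad
Y_\theta=\frac{dX_\theta}{d\theta}=-X\sin\theta+Y\cos\theta .
\]
For each $\theta$, the pair $(X_\theta,Y_\theta)$ has the same law as
$(X,Y)$. On $\OO$ the whole arc lies in $K$, because
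\[
|X_\theta|^2=|X|^2\cos^2\theta+|Y|^2\sin^2\theta+X'Y\sin2\theta
\le\max\{|X|^2,|Y|^2\}.
\]
The map $\theta\mapsto G(X_\theta)$ is Lipschitz. By the theorems of
Rademacher and Fubini, almost surely $G$ is differentiable at $X_\theta$ for
almost every $\theta$. So, almost surely,
\[
|G(Y)-G(X)|\,1_\OO\le\int_0^{\pi/2}
|\nabla G(X_\theta)'Y_\theta|\,1_K(X_\theta)\,d\theta .
\]
Minkowski's inequality gives
$D_p(G)\le\frac\pi2\big(E[\,|\nabla G(X)'Y|^p\,1_K(X)]\big)^{1/p}$. To
finish, condition on $X$ and use
$(E|v'Y|^p)^{1/p}\le(v'J^{-1}v)^{1/2}\le|v|/\sqrt{\lmin}$ for $v\in\RR^d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:obt}]
Subtract a constant so that $\int_Kg\,d\gamma=0$, and set $g=0$ outside $K$.
Let $W=X'Y/\sqrt{E(X'Y)^2}$ and $\rho=E|W|$. By the symmetry $y\mapsto-y$,
the set $\{y\in K:x'y\le0\}$ has $\gamma$-measure $\gamma(K)/2$ for each
$x\ne0$. Also $1\{X'Y\le0\}=(1-\sgn W)/2$ almost surely, and
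$E[g(X)g(Y)]=0$. Expanding the square therefore gives
\[
D_2(g)^2=\gamma(K)\,\|g\|_2^2+E[g(X)g(Y)\sgn W].
\]
Now $E[g(X)g(Y)\,X'Y]=|E[g(X)X]|^2\ge0$ and $E(\sgn W-\rho W)^2=1-\rho^2$.
By the Cauchy--Schwarz inequality,
\[
E[g(X)g(Y)\sgn W]\ge E[g(X)g(Y)(\sgn W-\rho W)]
\ge-\sqrt{1-\rho^2}\,\|g\|_2^2 .
\]
In an eigenbasis of $J$ we have $W=\sum_i\sigma_i\xi_i\eta_i$, where
$\sum_i\sigma_i^2=1$ and the $\xi_i,\eta_i$ are independent standard normal
variables. Conditioning on $\xi$ and using the concavity of the square root,
\[
\rho=\sqrt{2/\pi}\;E\Big(\sum_i\sigma_i^2\xi_i^2\Big)^{1/2}
\ge\sqrt{2/\pi}\,\sum_i\sigma_i^2E|\xi_i|=\frac2\pi .
\]
Thus $\sqrt{1-\rho^2}<0.775$, and
$D_2(g)^2\ge(0.9-0.775)\|g\|_2^2=\|g\|_2^2/8$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:lip}]
Add a constant to $g$ so that $g\ge s$. For $t\ge0$ define
\[
L_t=\{u\in K:g(u)-s(u)>t\},\qquad
r_t(x)=\max\Big\{1-\frac{\dist(x,L_t)}h,\,0\Big\},
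\]
with $r_t=0$ if $L_t$ is empty. The function $r_t(x)$ is monotone in $t$ and
$(1/h)$-Lipschitz in $x$, hence jointly measurable, and it vanishes for
$t\ge\sup g$. So $G(x)=\int_0^\infty r_t(x)\,dt$ is Lipschitz.

Let $x\in K$ and $I_x=[g(x)-s(x),\,g(x)+s(x)]$. If $t$ lies below $I_x$,
then $x\in L_t$ and $r_t(x)=1$. If $t$ lies above $I_x$, then by
(\ref{E:haj}) no point of $L_t$ is within distance $h$ of $x$, and
$r_t(x)=0$. Since $0\le r_t\le1$, it follows that $G(x)\in I_x$, that is,
$|G(x)-g(x)|\le s(x)$.

By the theorems of Rademacher and Fubini, for almost every $x\in K$ the
function $r_t$ is differentiable at $x$ for almost every $t$. At such $x$,
dominated convergence gives $\nabla G(x)=\int_0^\infty\nabla r_t(x)\,dt$.
For $t\notin I_x$ the integrand is zero, because $r_t$ attains its maximum
or its minimum at $x$. For $t\in I_x$ it has norm at most $1/h$. Hence
$|\nabla G(x)|\le2s(x)/h$.
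\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AN} N. Alon and A. Naor (2006). Approximating the cut-norm via
Grothendieck's inequality. \emph{SIAM J. Comput.} 35, 787--803.

\bibitem{ALPW} C. Andrieu, A. Lee, S. Power and A. Q. Wang (2024). Explicit
convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps
and profiles. \emph{Ann. Appl. Probab.} 34. Numbering as in
arXiv:2211.08959.

\bibitem{AP} C. Andrieu and S. Power (2026). A direct approach to
transferring Poincar\'e inequalities from diffusions to Markov chains.
arXiv:2612.42881.

\bibitem{BL} D. Bakry and M. Ledoux (1996). L\'evy--Gromov's isoperimetric
inequality for an infinite dimensional diffusion generator.
\emph{Invent. Math.} 123, 259--281.

\bibitem{BC} A. Belloni and V. Chernozhukov (2009). On the computational
complexity of MCMC-based estimators in large samples. \emph{Ann. Statist.}
37, 2011--2055. arXiv:0704.2167.

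\bibitem{BV} S. G. Bobkov and B. Volzone (2023). On Gilles Pisier's approach
to Gaussian concentration, isoperimetry, and Poincar\'e-type inequalities.
arXiv:2311.03506.

\bibitem{Caf} L. A. Caffarelli (2000). Monotonicity properties of optimal
transportation and the FKG and related inequalities.
\emph{Comm. Math. Phys.} 214, 547--563.

\bibitem{CV} B. Cousins and S. Vempala (2014). A cubic algorithm for
computing Gaussian volume. \emph{Proc. 25th ACM--SIAM Symposium on Discrete
Algorithms}, 1215--1228.

\bibitem{Haj} P. Haj{\l}asz (1996). Sobolev spaces on an arbitrary metric
space. \emph{Potential Anal.} 5, 403--415.

\bibitem{HS} R. Holley and D. Stroock (1987). Logarithmic Sobolev
inequalities and stochastic Ising models. \emph{J. Statist. Phys.} 46,
1159--1194.

\bibitem{KL} R. Kannan and G. Li (1996). Sampling according to the
multivariate normal density. \emph{Proc. 37th IEEE Symposium on Foundations
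of Computer Science}, 204--212.

\bibitem{LaS} G. F. Lawler and A. D. Sokal (1988). Bounds on the $L^2$
spectrum for Markov chains and Markov processes: a generalization of
Cheeger's inequality. \emph{Trans. Amer. Math. Soc.} 309, 557--580.

\bibitem{LS} L. Lov\'asz and M. Simonovits (1993). Random walks in a convex
body and an improved volume algorithm. \emph{Random Structures Algorithms}
4, 359--412.

\bibitem{Pis} G. Pisier (1986). Probabilistic methods in the geometry of
Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math.
1206, 167--241. Springer.

\bibitem{Rie} R. E. Rietz (1974). A proof of the Grothendieck inequality.
\emph{Israel J. Math.} 19, 271--276.

\end{thebibliography}

\end{document}
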